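# The minimax rate of one-shot differentially private sliced inverse regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how accurately the central subspace can be estimated when each of $K$ clients holds $n$ records in dimension $p$ and sends one $(\epsilon,\delta)$-differentially private message. The covariance of the predictors is unknown. For Gaussian predictors, a constant signal and sufficiently many clients, the minimax squared error is
$$\frac{p}{Kn}+\frac{p^{2+\omega}}{Kn^2\epsilon^2},$$
where $\omega\in[0,1)$ is a harmonic measure determined by $p/n$ and the condition number. The exponent vanishes exactly when $n\ge p$, and tends to one as $p/n\to\infty$. The general result covers all $K$ and $n$, weak signals, and sub-Gaussian predictors with concentrated norm. The earlier convergence theorem for federated sliced inverse regression required $n\epsilon\gg p^{3/2}$ at every client. Our estimator needs no condition on the local sample size, and our lower bound holds for all one-shot protocols.

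## 1 Introduction

Institutions that cannot pool their records can often agree to release one summary each. Such a summary should protect individuals even from the server that collects it. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (Dwork et al., 2006) if
$$\Pr\{\mathcal M(\mathcal D)\in O\}\le e^\epsilon\Pr\{\mathcal M(\mathcal D')\in O\}+\delta$$
for all events $O$ and all datasets that differ in one record.

We study this setting for sufficient dimension reduction. The target is the smallest subspace $\mathcal S$ such that the response depends on $X\in\mathbb R^p$ only through its projection on $\mathcal S$. Sliced inverse regression (SIR; Li, 1991) recovers $\mathcal S$ from $\Sigma^{-1}M$, where $\Sigma$ is the covariance matrix and $M$ collects the slice means.

He, Zhang and Chen (2023) introduced federated SIR (FSIR), in which clients upload noisy versions of $M$ and $\Sigma$. Their main convergence theorem gives a rate for the kernel matrix $MM^\top$ when $n\epsilon\gg p^{3/2}$ at every client, and they deduce consistency for the subspace. They give no subspace rate and no lower bound. The difficulty is that $\Sigma$ has order $p^2$ entries to privatize, although the target has only order $p$ parameters. How much of this cost is avoidable depends on the size of the clients.

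**Example 1 (A discriminant direction from many clients).** Let the response be binary, the signal constant, and $X$ Gaussian with covariance eigenvalues in $[1/4,1]$. Suppose $Kn^2\epsilon^2\ge p^3$. Up to logarithms, the best one-shot protocol has privacy error $p^{2+\omega}/(Kn^2\epsilon^2)$. Lemma 1 below gives $\omega=0$ for $p\le n$, $\omega\in(0.48,0.57)$ for $p=4n$, and $\omega\in(0.72,0.73)$ for $p=100n$. Inverting a noisy covariance matrix gives the exponent $1$ in each case.

Our contributions are as follows.

First, we give matching upper and lower bounds on the subspace error for every local sample size. The closest result for SIR is that of Xia, Zhang and Cai (2025), who assume a trusted curator. At constant signal their low-dimensional rate is $p/n+p^2/(n\epsilon)^2$ up to logarithms, which is our case $K=1$. Li, Cai, Xia and Zhang (2024) obtain federated rates for spiked principal components, where no covariance is inverted.

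Second, we find the exact polynomial price of sending only one message. For private federated M-estimation, Auddy, Peng and Paul (2026) obtain the rate $p/(Kn)+p^2/(Kn^2\epsilon^2)$ with several rounds. Their one-round bound contains a bias that does not decrease with $K$. For SIR we show that one round attains the multi-round rate when $n\ge p$, whatever $\epsilon\le1$ is, and that it loses a power of $p$ at every fixed ratio $p/n>1$. Other separations between interactive and non-interactive privacy appear in Daniely and Feldman (2019) and, for vertically split data, in Auddy, Cai and Chakraborty (2026).

Third, we construct a statistic that has small worst-case sensitivity and almost no bias. Estimating a polynomial approximation of $\Sigma^{-1}$ by unbiased statistics follows Kong and Valiant (2018). Lu (2026) obtained a harmonic-measure minimax exponent, through the two-constants theorem, for non-private estimation of a linear functional in high-dimensional regression. Lipschitz extensions were used for privacy by Blocki et al. (2013) and Kasiviswanathan et al. (2013). Our lower bound uses the van Trees method (Gill and Levit, 1995), applied to privacy by Barnes, Chen and Özgür (2020) and Cai, Chakraborty and Vuursteen (2024). The new steps are a sensitivity bound with the sharp exponential dependence on the degree, and an information bound governed by a client's own posterior distribution.

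We write $[H]=\{1,\dots,H\}$ and $(n)_j=n(n-1)\cdots(n-j+1)$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Constants $c,C>0$ may change from line to line. They depend only on the fixed parameters $H,d,\kappa,\sigma,\vartheta$ introduced below.

## 2 Problem Formulation

### 2.1 Preliminaries

As in He et al. (2023), the response is already sliced, so $Y\in[H]$, and $\mathbb EX=0$. Put
$$m_h=\mathbb E\{X1(Y=h)\},\qquad M=(m_1,\dots,m_H),\qquad \Sigma=\mathbb EXX^\top,\qquad Z=I-\Sigma .$$
Under the conditions of Section 4, $\mathcal S=\Sigma^{-1}\mathrm{col}(M)$ has dimension $d<H$. The eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$, and the $d$th singular value of $M$ is at least $\sqrt\lambda$. Thus the spectrum of $Z$ lies in
$$\mathcal I=[0,a],\qquad a=1-1/\kappa .$$

We use composition, post-processing and the Gaussian mechanism (Dwork and Roth, 2014, Theorem A.1). The last states that, for $\epsilon<1$, a statistic of Euclidean sensitivity $s$ becomes private after adding independent $N\{0,2s^2\log(1.25/\delta)/\epsilon^2\}$ noise to its coordinates.

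### 2.2 One-shot federated protocols

Each of $K$ clients has $n$ independent records from the same law, and $N=Kn$. Client $k$ sends a message $\mathcal M_k$ computed from its own records, its own randomness and a public seed. For every seed, the message must be $(\epsilon,\delta)$-differentially private on all datasets, with $0<\epsilon\le1$ and $0<\delta\le1/2$. Messages take values in arbitrary standard Borel spaces.

The server returns a rank-$d$ orthogonal projection $\hat P$. Its risk is $\mathbb E\|\hat P-P_{\mathcal S}\|_F^2$. Define
$$B=\frac{Kn^2\epsilon^2}{p^2},\qquad r_0=\frac1\lambda\Big(\frac pN+\frac1B\Big),\qquad \Xi=1\vee\lambda(B\wedge p),\qquad \ell=\Big\lceil\log\frac{eNp}{\lambda\epsilon\delta}\Big\rceil .$$
Here $r_0$ is the rate with interaction, and $\Xi\in[1,p]$ is the factor lost by the plug-in estimator.

For $\rho>1$, let $\omega_\rho(z)$ be the harmonic function on $\{|z|<\rho\}\setminus\mathcal I$ that equals $1$ on $\mathcal I$ and $0$ on the circle. Set $\omega(\rho)=\omega_\rho(1)$, and $\omega(\rho)=0$ for $\rho\le1$. Equivalently, $\omega(\rho)$ is the probability that planar Brownian motion started at $1$ hits $\mathcal I$ before leaving the disc. Let
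$$G(z)=\operatorname{arccosh}\{(|z|+|z-a|)/a\}$$
be the Green function of $\mathbb C\setminus\mathcal I$ with pole at infinity.

**Lemma 1.** For $\rho\ge1$,
$$\frac{G(1)}{G(-\rho)}\le1-\omega(\rho)\le\frac{G(1)}{G(\rho)}.$$
In particular, $0<\omega(\rho)<1$ for $\rho>1$, and $\rho^{1-\omega(\rho)}\le e^{G(1)}$. For $1\le\rho'\le\rho$,
$$0\le\omega(\rho)-\omega(\rho')\le\log(\rho/\rho')/\log(1/a).$$

## 3 Estimation with differential privacy

### 3.1 Splitting the inverse

For a real polynomial $f=\sum_jf_jz^j$, put $\varphi_f(z)=(1-z)^{-1}-f(z)$. Then
$$\Sigma^{-1}M=f(Z)M+\varphi_f(Z)M .$$
The clients estimate the first term directly. The server estimates the second from a noisy covariance matrix. The two errors are controlled by $\|f\|_\rho=\sum_j|f_j|\rho^j$ and $\|\varphi_f\|_{\mathcal I}=\max_{\mathcal I}|\varphi_f|$, respectively. We therefore minimize
$$\mathcal E(f)=\|\varphi_f\|_{\mathcal I}+\tau\|f\|_\rho\quad\text{over }\deg f<J,\qquad J=\Big\lceil\frac{\log(e/\tau)}{\log(1/a)}\Big\rceil. \tag{1}$$

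**Lemma 2.** For $\rho\ge1$ and $0<\tau\le1$, the minimum $\mathcal E^*$ in (1) satisfies
$$c\,\tau^{1-\omega(\rho)}\le\mathcal E^*\le C\log^2(e/\tau)\,\tau^{1-\omega(\rho)} .$$
Moreover, there is a signed measure $\nu$ on $\mathcal I$, with total variation at most one and at most $J+2$ atoms, such that
$$\Big|\int z^j\,d\nu\Big|\le\tau\rho^j\quad(j\ge0),\qquad\int\frac{d\nu}{1-z}=\mathcal E^* .$$

The minimizing polynomial defines our estimator, and the dual measure $\nu$ defines the prior in our lower bound.

### 3.2 A private polynomial slice statistic

Let $A$ be a sufficiently large constant integer. With $\sigma,\vartheta$ as in Condition 3, set
$$R^2=\big\lceil(\sqrt{\vartheta p}+\sigma\sqrt{2A\ell}+1)^2\big\rceil,\qquad n_0=n\wedge R^2,\qquad\rho=R/\sqrt{n_0},\qquad\tau=\Xi^{-1/2}.$$
Let $f$ minimize (1). With $\sigma_1=2\sigma$ and a sufficiently large constant $C_1$, put
$$q=2AJ\ell,\quad L=qJ,\quad\theta=(64\sigma_1^4L^4)^{-32},\quad\eta=\frac{\theta\sqrt{n_0}}2,\quad\Delta=\frac{C_1JL^3\|f\|_\rho}{\sqrt{n_0}} .$$
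If $n\wedge p<4\theta^{-2}$, we take $f=0$ instead and omit the statistic of this subsection. Otherwise $\eta\ge1$.

For a group $\mathcal D$ of $n_0$ records, a slice $h$ and weights $w\in\mathbb R^{n_0}$, define
$$U_j(\mathcal D;w)=\frac1{(n_0)_{j+1}}\sum_{i_0,\dots,i_j\text{ distinct}}(I-w_{i_1}x_{i_1}x_{i_1}^\top)\cdots(I-w_{i_j}x_{i_j}x_{i_j}^\top)\,w_{i_0}x_{i_0}1(y_{i_0}=h).$$
For a unit vector $e$, let $u(\mathcal D;w)=\sum_jf_je^\top U_j(\mathcal D;w)$ and $u(\mathcal D)=u(\mathcal D;\mathbf 1)$. Then $u(\mathcal D)$ is unbiased for $e^\top f(Z)m_h$.

The function $u(\mathcal D;w)$ is affine in each $w_i$ and has total degree at most $J$. For $T\subseteq[n_0]$, let $\partial_Tu$ be its mixed derivative in $(w_i)_{i\in T}$ at $w=\mathbf 1$, with $\partial_\emptyset u=u$. Define
$$\mathcal G=\{\mathcal D:\ |\partial_Tu(\mathcal D)|\le\Delta\eta^{-|T|}\text{ for all }T\},$$
$$\bar u(\mathcal D)=\Pi_\Delta\inf_{\mathcal D'\in\mathcal G}\{u(\mathcal D')+4\Delta\,d_{\rm Ham}(\mathcal D,\mathcal D')/\eta\},$$
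where $\Pi_\Delta$ clips to $[-\Delta,\Delta]$ and $d_{\rm Ham}$ counts differing records. This is McShane's extension. Neither $\mathcal G$ nor $\bar u$ depends on the unknown law.

**Lemma 3.** The statistic $\bar u$ has sensitivity at most $4\Delta/\eta$ on all datasets, and $\bar u=u$ on $\mathcal G$.

### 3.3 The protocol

**Algorithm 1.** Each client does the following.

1. Draw a Haar orthonormal basis of $\mathbb R^p$ and form $\lfloor n/n_0\rfloor$ disjoint groups of $n_0$ records. For each slice, average $\sum_e e\,\bar u$ over the groups, where $e$ runs over the basis. This gives a $p\times H$ matrix with sensitivity $4\Delta\sqrt{pH}/(\eta\lfloor n/n_0\rfloor)$.
2. Shrink each covariate vector to norm at most $R$. Compute the empirical versions of $M$ and $\Sigma$, whose sensitivities are at most $2R/n$ and $2R^2/n$.
3. Release the three matrices by the Gaussian mechanism, each with budget $(\epsilon/3,\delta/3)$.

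The server averages the releases to get $\tilde F$, $\tilde M$ and $\tilde\Sigma$. It symmetrizes $\tilde\Sigma$ and clips its eigenvalues to $[1/\kappa,1]$. It returns the projection on the leading $d$ left singular vectors of
$$\tilde\beta=\tilde F+\varphi_f(I-\tilde\Sigma)\tilde M .$$

By Lemma 3 and composition, every client's message is $(\epsilon,\delta)$-differentially private. For $f=0$ we have $\tilde\beta=\tilde\Sigma^{-1}\tilde M$, a plug-in estimator of the FSIR type.

## 4 Theoretical analysis

Fix $1\le d<H$, $\kappa>1$ and $\sigma,\vartheta\ge1$, and let $0<\lambda\le1$ and $p>d$.

**Condition 1.** The conditional mean $\mathbb E(X\mid P_{\mathcal S}X)$ is linear, and $\dim\mathcal S=d$.

**Condition 2.** The $d$th singular value of $M$ is at least $\sqrt\lambda$.

**Condition 3.** We have $\kappa^{-1}I\preceq\Sigma\preceq I$. The vector $g=\Sigma^{-1/2}X$ satisfies $\|v^\top g\|_{L^s}\le\sigma\sqrt s\|v\|$ for all $v$ and $s\ge2$, and
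$$\Pr(\|g\|>\sqrt{\vartheta p}+\sigma t)\le e^{-t^2/2}\qquad(t\ge0).$$

Conditions 1 and 2 imply $\mathcal S=\Sigma^{-1}\mathrm{col}(M)$ (Li, 1991). Gaussian predictors satisfy the tail conditions with $\sigma=\vartheta=1$. Independent sub-Gaussian coordinates of $g$ also allow $\vartheta=1$. Every sub-Gaussian $g$ satisfies them for some constants $\sigma,\vartheta$.

**Theorem 1.** Under Conditions 1–3, for all $K,n\ge1$, Algorithm 1 satisfies
$$\mathbb E\|\hat P-P_{\mathcal S}\|_F^2\le\ell^C\,r_0\,\Xi^{\omega(\sqrt{\vartheta p/n})}.$$

**Theorem 2.** Suppose that $p\ge C$, $\lambda\le\lambda_0:=(12\pi d^2\kappa^2)^{-1}$ and $\delta\le(\epsilon/p)^3$. For all $K,n\ge1$, every one-shot protocol satisfies
$$\sup\mathbb E\|\hat P-P_{\mathcal S}\|_F^2\ge\frac c{\log^6p}\min\big\{1,\ r_0\,\Xi^{\omega(\sqrt{p/n})}\big\}.$$
The supremum is over laws that satisfy Conditions 1–3 and have Gaussian $X$.

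Since the loss is bounded, the theorems match for $\vartheta=1$. The next statement follows from them and Lemma 1.

**Corollary 1.** Let $\vartheta=1$, let $\lambda$ be constant, and assume the hypotheses of Theorem 2. Put $\omega=\omega(\sqrt{p/n})$. Up to a factor $\ell^C$, the one-shot minimax risk is:

| Local sample size | Range of $B$ | Minimax risk |
|---|---|---|
| $n\ge p$ | any | $1\wedge(p/N+1/B)$ |
| $n<p$ | $B\le1$ | $1$ |
| $n<p$ | $1\le B\le p$ | $B^{-(1-\omega)}$ |
| $n<p$ | $B\ge p$ | $p^\omega/B$ |

If $n\le p^{1-\gamma}$ for a fixed $\gamma>0$, then $p^{1-\omega}$ is bounded. The rate is then $1\wedge p^3/(Kn^2\epsilon^2)$, and the plug-in estimator attains it.

Thus consistency requires no lower bound on $n$, and the pooled rate $p/(\lambda N)$ is attained up to logarithms once $n\epsilon^2\ge\vartheta p$. The last result shows that the factor $\Xi^\omega$ is caused by the one-shot restriction. It also supplies a simple algorithm for larger clients. It uses standard noisy gradient iterations, as in Cai, Wang and Zhang (2021).

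**Proposition 1.** Under Conditions 1–3, risk $\ell^Cr_0$ is attained in polynomial time

(i) for all $K$ and $n$, by an $O(\ell)$-round protocol in which each client's whole transcript is $(\epsilon,\delta)$-differentially private;

(ii) by a one-shot protocol, if $n\epsilon\ge\ell^{C'}p$ for a sufficiently large constant $C'$.

## 5 Discussion

The threshold at which one message suffices is $n=p$, and it depends on neither the privacy budget nor the condition number. Below it, the loss interpolates geometrically between the interactive and plug-in rates.

The results have several limitations. The power of $\ell$ in Theorem 1 is large, and we do not know how to compute $\bar u$ in polynomial time. Outside the plug-in regime and Proposition 1, the upper bound is therefore information-theoretic. For $\vartheta>1$, the bounds match when $n\ge\vartheta p$ or $n\le p^{1-\gamma}$, but a gap can remain in between. We assume equal client sizes and known class parameters. We do not treat sparsity or report numerical experiments.

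## Supplementary material

### S1. Proofs of Lemmas 1–3

**Proof of Lemma 1.** The case $\rho=1$ of the first claim is immediate. On $|z|=\rho>1$ we have $G(\rho)\le G(z)\le G(-\rho)$, while $G=0$ on $\mathcal I$. The maximum principle gives
$$G(z)/G(-\rho)\le1-\omega_\rho(z)\le G(z)/G(\rho). \tag{2}$$
Since $G(\rho)\ge\log\rho$, the first claims follow.

The maximum principle also gives $\omega_\rho(z)\le\log(\rho/|z|)/\log(\rho/a)$. At $z=1$ this proves the last claim for $\rho'=1$. For $\rho'>1$, the difference $\omega_\rho-\omega_{\rho'}$ vanishes on $\mathcal I$ and lies between $0$ and $\log(\rho/\rho')/\log(1/a)$ on $|z|=\rho'$. ∎

**Proof of Lemma 2.** *The measure.* Give $C(\mathcal I)\times\mathbb R^J$ the norm $\|\phi\|_{\mathcal I}+\tau\sum_j|b_j|\rho^j$. Then $\mathcal E^*$ is the distance from $((1-z)^{-1},0)$ to the subspace $\{(f,(f_j)):\deg f<J\}$. The Hahn–Banach theorem gives a measure $\nu$ of total variation at most one with $\int(1-z)^{-1}d\nu=\mathcal E^*$ and the required moment bounds for $j<J$. Carathéodory's theorem preserves these $J+1$ integrals with at most $J+2$ atoms. For $j\ge J$ the moment bounds hold because $a^j\le\tau$.

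*Lower bound.* For any $f$ we have $\mathcal E(f)\ge|1-f_0|+\tau|f_0|\ge\tau$, which settles $\rho=1$. For $\rho>1$, put $f^\circ=1-(1-z)f$. Then $f^\circ(1)=1$, $|f^\circ|\le\mathcal E(f)$ on $\mathcal I$, and $|f^\circ|\le3\rho\mathcal E(f)/\tau$ on $|z|=\rho$. Apply the maximum principle to $\log|f^\circ|$; this is the two-constants theorem. It gives
$$1\le\mathcal E(f)(3\rho/\tau)^{1-\omega(\rho)} .$$
Now use $\rho^{1-\omega(\rho)}\le C$.

*Upper bound.* Put $s=\log(e/\tau)$ and $\Phi(\zeta)=\int(\zeta-z)^{-1}d\nu(z)$, so that $\Phi(1)=\mathcal E^*$. On $|\zeta|=\rho$,
$$|\Phi(\zeta)|\le\sum_j\min(\tau,a^j)\le Cs\tau,$$
which settles $\rho=1$. The ellipse $\{G=G(1)/(2s)\}$ lies inside the unit disc, at distance at least $c/s^2$ from $\mathcal I$. On it, $|\Phi|\le Cs^2$, and $1-\omega_\rho\le1/(2s)$ by (2). Hence
$$\log|\Phi|\le\log(Cs^2)+(1-\omega_\rho)\log\tau$$
on both the ellipse and the circle. By subharmonicity it holds at $\zeta=1$. ∎

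**Proof of Lemma 3.** The set $\mathcal G$ contains the datasets with all covariates zero. It is semialgebraic in $e$ and the covariates, so $\bar u$ is well defined and measurable.

Let $\mathcal D,\mathcal D'\in\mathcal G$ differ exactly on the index set $S$. Setting the weights in $S$ to zero gives the same value for both datasets. If $|S|\le\eta$, expansion at $w=\mathbf 1$ gives
$$|u(\mathcal D)-u(\mathcal D;\mathbf 1_{S^c})|\le\Delta\{(1+1/\eta)^{|S|}-1\}\le2\Delta|S|/\eta,$$
and likewise for $\mathcal D'$. If $|S|>\eta$, then $|u(\mathcal D)-u(\mathcal D')|\le2\Delta$. Thus $u$ is $(4\Delta/\eta)$-Lipschitz on $\mathcal G$. The infimum defining $\bar u$ has the same Lipschitz constant everywhere and equals $u$ on $\mathcal G$, where $|u|\le\Delta$. ∎

### S2. Moment bounds

The degree $J$ can be of order $\log p$, so even a factor $C^J$ would change the exponent. The next lemma loses only a power of $L$. Its counting argument is in the spirit of Füredi and Komlós (1981).

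Let $\xi=(g,y)$ have law $\mathsf P$, where
$$\mathbb Egg^\top=I,\qquad\|g\|\le R,\qquad\|v^\top g\|_{L^s}\le\sigma_1\sqrt s\|v\|\quad(s\ge2). \tag{3}$$
Assume $R\ge1/\theta$. Let $\xi_1,\dots,\xi_{n_0}$ be independent copies of $\xi$. Let the weights $w_i$ be independent of each other and of the records, with
$$\mathbb Ew_i=1,\qquad1\vee|w_i|\le\alpha_i\sqrt{n_0},\qquad\alpha_i\le\theta,\qquad\sum_i\alpha_i^2\le1+1/L \tag{4}$$
for deterministic $\alpha_i$. Put $\mu_i=w_i\delta_{\xi_i}-\mathsf P$, where $\delta_{\xi_i}$ is a point mass.

**Lemma S1.** Let $\mathsf h(\xi,\xi')=g^\top\mathsf Ag'/R$, where $\mathsf A$ is complex symmetric with $\|\mathsf A\|\le1$. Let $\phi,\psi$ have $L^s(\mathsf P)$ norms at most $\sigma_1\sqrt s$ for $s\ge2$. For $1\le l\le J$, the variable
$$W=n_0^{-l/2}\sum_{i_1,\dots,i_l\text{ distinct}}\int\phi(\zeta_1)\prod_{j<l}\mathsf h(\zeta_j,\zeta_{j+1})\,\psi(\zeta_l)\prod_{j\le l}\mu_{i_j}(d\zeta_j)$$
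satisfies $\|W\|_{L^q}\le64\sigma_1^4L^3$.

**Proof.** We use three properties of the kernel. For fixed $\xi'$,
$$\|\mathsf h(\cdot,\xi')\|_{L^2}\le1,\qquad\|\mathsf h(\cdot,\xi')\|_{L^s}\le\sigma_1\sqrt s .$$
By Bessel's inequality, its operator norm on $L^2(\mathsf P)$ is at most $1/R\le\theta$. Complex conjugation preserves these properties.

*Expansion.* Expand $\mathbb E|W|^q$ into $q$ rows of $l$ positions, at most $L$ positions in all. Neighbouring positions in a row are joined by an edge. Equality of indices defines a partition of the positions, and no block meets a row twice. Partitions with a singleton contribute zero, because $\mathbb E\mu_i=0$.

Next choose the set $F$ of positions at which $\mu_i$ is replaced by $-\mathsf P$. The partition and $F$ define a multigraph without loops. Each position in $F$ is its own vertex, and the remaining positions of each block form one vertex. Let $\mathrm{val}$ be the integral of the product of all edge and end factors, with independent $\mathsf P$-variables at the vertices.

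Let $k$ be the number of positions in blocks of size at least three. By (4), summing over the indices multiplies $|\mathrm{val}|$ by at most
$$\prod_{\text{blocks }b}\sum_i\alpha_i^{|b|}\le2\theta^{k/3}. \tag{5}$$

*Counting.* Call a position *plain* if its block has size two and avoids $F$. The other position in that block is its *partner*. Call an edge *doubled* if its ends are plain and their partners are also joined by an edge. Call all other edges *loose*, and let $s$ be their number.

Cutting the loose edges leaves $q+s$ segments. The partner map sends each segment with an edge onto another segment, preserving or reversing its order. Therefore the partition and $F$ are determined by the loose edges and two pieces of data for the first position of each segment: the next position of its block in a fixed cyclic order, and whether it lies in $F$. There are at most
$$L^s(2L)^{q+s} \tag{6}$$
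configurations.

*Cancellation.* At least $s-2k$ loose edges avoid all blocks of size at least three. Their end vertices have degree at most four. None has a parallel edge, since a parallel edge would make both ends plain and the edge doubled.

Select these edges greedily. After each selection, discard the candidates that touch a selected endpoint or one of its neighbours. This removes at most $32$ candidates. We obtain at least $(s-2k)_+/32$ disjoint simple edges, with no other edges among their endpoints.

Fix all other vertices and integrate out the selected pairs. By the operator norm bound, each pair contributes at most $\theta$ times the two $L^2$ norms of the products of the other factors at its endpoints. By Hölder's inequality, each factor in these products costs at most $\sigma_1\sqrt{4L}$, uniformly in the fixed vertices.

Now take absolute values. Integrate out, one at a time, the remaining vertices that contain an endpoint of a segment. Each factor again costs at most $\sigma_1\sqrt{4L}$. Every position in the vertices removed so far is an endpoint of a segment, and each position carries two factors. So at most $4(q+s)$ factors have been charged.

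What remains is a disjoint union of paths with every edge doubled. Integrating each path from one end costs at most one per vertex. Hence
$$|\mathrm{val}|\le(4\sigma_1^2L)^{2(q+s)}\theta^{(s-2k)_+/32}. \tag{7}$$
Since $k/3+(s-2k)_+/32\ge s/32$, equations (5)–(7) give
$$\mathbb E|W|^q\le2(32\sigma_1^4L^3)^q\sum_{s\ge0}(32\sigma_1^4L^4\theta^{1/32})^s\le4(32\sigma_1^4L^3)^q.\qquad∎$$

**Lemma S2.** Suppose $x=\Sigma^{1/2}g$, with $g$ satisfying (3) and $(2\kappa)^{-1}I\preceq\Sigma\preceq I$. Suppose also that $n_0\ge4\theta^{-2}$. For weights satisfying (4) and any unit vector $e$,
$$\|u(\mathcal D;w)-e^\top f(Z)m_h\|_{L^q}\le CJL^3\|f\|_\rho/\sqrt{n_0}.$$
The same bound holds for $\eta^{|T|}\|\partial_Tu(\mathcal D)\|_{L^q}$ whenever $T\ne\emptyset$.

**Proof.** Write
$$I-w_ix_ix_i^\top=Z-\Upsilon_i,\qquad w_ix_i1(y_i=h)=m_h+\upsilon_i,$$
where $\Upsilon_i=\int xx^\top d\mu_i$ and $\upsilon_i=\int x1(y=h)\,d\mu_i$. Expand $U_j$ according to the number $l\le j$ of factors $\Upsilon$. With $\mathsf R=(\zeta I-Z)^{-1}$,
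$$\sum_{b_0+\dots+b_l=j-l}Z^{b_0}\Upsilon_{i_1}Z^{b_1}\cdots\Upsilon_{i_l}Z^{b_l}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\rho}\zeta^j\,\mathsf R\Upsilon_{i_1}\mathsf R\cdots\Upsilon_{i_l}\mathsf R\,d\zeta .$$
Since $\rho\ge1$, on this circle we have $\|\mathsf R\|\le2\kappa/\rho$ and
$$\|\rho\Sigma^{1/2}\mathsf R\Sigma^{1/2}\|\le\sup_{0\le z<1}\frac{\rho(1-z)}{\rho-z}\le1 .$$
Take $\mathsf A=\rho\Sigma^{1/2}\mathsf R\Sigma^{1/2}$, so that $x^\top\mathsf Rx'=\sqrt{n_0}\,\mathsf h(\xi,\xi')$. Take $\phi=\rho e^\top\mathsf Rx/(2\kappa)$.

Terms ending in $m_h$, with $l\ge1$, are chains of length $l$ with $\psi=\rho x^\top\mathsf Rm_h/(2\kappa)$; here $\|m_h\|\le1$. Terms ending in $\upsilon_i$ are chains of length $l+1$ with $\psi=1(y=h)$. Also $n_0^l/(n_0)_l\le2$ for $l\le J$. After averaging over the indices, each integrand is therefore a variable $W$ from Lemma S1 times a scalar of modulus at most $C\rho^{j-1}/\sqrt{n_0}$.

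Integrating over the circle and summing the at most $2J$ terms gives
$$\|e^\top U_j-e^\top Z^jm_h\|_{L^q}\le CJL^3\rho^j/\sqrt{n_0}.$$
Summing over $j$ proves the first claim.

For the second, we may assume $1\le|T|\le J$. Take $w_i=1+\eta\varsigma_i$ on $T$, with independent random signs $\varsigma_i$, and $w_i=1$ elsewhere. These weights satisfy (4), and
$$\eta^{|T|}\partial_Tu=\mathbb E_\varsigma\Big[\{u(\mathcal D;w)-e^\top f(Z)m_h\}\prod_{i\in T}\varsigma_i\Big].$$
Jensen's inequality finishes the proof. ∎

### S3. Proof of Theorem 1

The loss is at most $2d$, and $r_0\ge e^{-\ell}$. We may therefore discard events of probability $Ce^{-\ell}$. Expectations below are restricted to the events retained.

**Step 1: the polynomial term.** Suppose first that $n\wedge p\ge4\theta^{-2}$. Except with probability $e^{-\ell}$, all records have $\|g\|\le R-1$. We may thus replace $X$ by $X1(\|g\|\le R-1)$.

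Let $\Sigma'$, $Z'$ and $M'$ be the corresponding uncentred moments. By Cauchy–Schwarz,
$$(1-Ce^{-A\ell/2})\Sigma\preceq\Sigma'\preceq\Sigma,\qquad\|M'-M\|_F\le Ce^{-A\ell/2}.$$
For large $A$, the truncated vector whitened by $\Sigma'$ satisfies (3), so Lemma S2 applies. Moreover,
$$\|f(Z')M'-f(Z)M\|_F\le CJ\|f\|_\rho e^{-A\ell/2}\le C\|f\|_\rho\sqrt{p/N}.$$

A uniform unit vector $e$ satisfies $|e^\top v|\le\|v\|\sqrt{2A\ell/p}$ with probability at least $1-2e^{-A\ell}$. Since $n_0\le Cp\ell$, we may assume that $|e^\top f(Z')m_h'|\le\Delta/2$ for all clients, basis vectors and slices.

For large $C_1$, Lemma S2 and Markov's inequality then show that each constraint defining $\mathcal G$ fails with probability at most $e^{-q}$. There are at most $NpH(n_0+1)^J$ nontrivial constraints in total. Hence all the $\bar u$ equal the corresponding $u$, except with probability $Ce^{-\ell}$.

The raw group matrices are independent, have mean $f(Z')M'$, and have total variance at most $pH\Delta^2$. Their average has total variance at most $\ell^C\|f\|_\rho^2p/N$. The sensitivity in Step 1 of the algorithm is at most $\ell^C\|f\|_\rho\sqrt p/n$. Adding the averaged Gaussian noise gives
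$$\mathbb E\|\tilde F-f(Z)M\|_F^2\le\ell^C\|f\|_\rho^2\,\lambda r_0. \tag{8}$$
This is trivially true in the other case, where $f=0$ and $\tilde F=0$.

**Step 2: the remainder.** No covariate is shrunk on the retained event. The sub-Gaussian sample covariance has mean squared operator error at most $C(p/N+p^2/N^2)$. A $p\times p$ standard Gaussian matrix has mean squared operator norm at most $Cp$ (Vershynin, 2018, Chapter 4). Eigenvalue clipping at most doubles the operator error and caps it at one. Consequently,
$$\mathbb E\|\tilde M-M\|_F^2\le\ell^C\lambda r_0,\qquad\mathbb E\|\tilde\Sigma-\Sigma\|^2\le\ell^C\{p/N+(1\wedge p/B)\}\le\ell^C\Xi r_0. \tag{9}$$

For symmetric contractions $S,S'$, the Chebyshev polynomials of the first and second kinds satisfy
$$\mathsf T_j(S)-\mathsf T_j(S')=\mathsf U_{j-1}(S)(S-S')+2\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(S)(S-S')\mathsf T_i(S'),$$
by their three-term recurrence. The norm of this expression is at most $j^2\|S-S'\|$.

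The polynomial $f^\circ=(1-z)\varphi_f$ has degree at most $J$. Its Chebyshev coefficients on $\mathcal I$ are at most $2\|\varphi_f\|_{\mathcal I}$ in modulus. Also $\|\tilde\Sigma^{-1}-\Sigma^{-1}\|\le\kappa^2\|\tilde\Sigma-\Sigma\|$. Thus $E_2=\varphi_f(I-\tilde\Sigma)-\varphi_f(Z)$ satisfies
$$\|E_2\|\le CJ^3\|\varphi_f\|_{\mathcal I}\|\tilde\Sigma-\Sigma\|. \tag{10}$$

**Step 3: the subspace.** We have $\tilde\beta=(\Sigma^{-1}+E_2)M+E_1$, where
$$E_1=\tilde F-f(Z)M+\varphi_f(I-\tilde\Sigma)(\tilde M-M).$$
The matrix $\beta_1=(\Sigma^{-1}+E_2)M$ has rank at most $d$, so $\|(I-\hat P)\beta_1\|\le2\|E_1\|$. Any unit $v\in\mathcal S$ can be written as $\Sigma^{-1}Mb$ with $\|b\|\le\lambda^{-1/2}$, and then $v=\beta_1b-E_2\Sigma v$. Hence
$$\|\hat P-P_{\mathcal S}\|_F^2\le2d\,(2\|E_1\|/\sqrt\lambda+\|E_2\|)^2. \tag{11}$$
Since $\tau^{-2}=\Xi$, equations (8)–(11) bound the risk by $\ell^C\mathcal E(f)^2\,\Xi r_0$.

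Let $\rho_0=1\vee\sqrt{\vartheta p/n}$. If $n\wedge p\ge4\theta^{-2}$, Lemma 2 gives the bound $\ell^Cr_0\Xi^{\omega(\rho)}$. In this case $p\ge\ell^2$ and $1\le\rho/\rho_0\le1+C\sqrt{\ell/p}$. Lemma 1 and $\Xi\le p$ then give $\Xi^{\omega(\rho)-\omega(\rho_0)}\le C$.

In the other case, $\mathcal E(0)=\kappa$. Since $p\le n\rho_0^2$, Lemma 1 gives
$$\Xi^{1-\omega(\rho_0)}\le p^{1-\omega(\rho_0)}\le C(n\wedge p)\le\ell^C .$$
The theorem follows in both cases. ∎

### S4. Proof of Theorem 2

We construct a direction along which $\mathcal S$ moves but which a client cannot locate from its own data. We condition on the public seed throughout.

**Step 1: a Gaussian submodel.** Put $p'=p-d+1$ and $\lambda'=\lambda/\lambda_0$. Suppose that $x\sim N_{p'}(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, and that $y=\beta^\top x+N(0,1)$ with $\lambda'/2\le\|\beta\|^2\le2\lambda'$.

Append an independent $x'\sim N(0,I_{d-1})$ to $x$. Draw $j$ uniformly from $[d]$. Set $Y=j$ if the $j$th entry of $(y,x')$ is positive, and otherwise draw $Y$ uniformly from $\{d+1,\dots,H\}$. Then $m_1,\dots,m_d$ are orthogonal, and
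$$\|m_1\|^2=\frac{\|\Sigma\beta\|^2}{2\pi d^2(1+\beta^\top\Sigma\beta)}\ge\lambda,\qquad\|m_j\|^2=\frac1{2\pi d^2}\ge\lambda\quad(2\le j\le d).$$
Conditions 1–3 hold, with $\mathcal S=\mathrm{span}(\beta)\oplus\mathbb R^{d-1}$.

This transformation acts on each record separately, so we may allow arbitrary private messages based on the records $\xi=(x,y)$. By Lemma 1, replacing $p$ by $p'$ changes the claimed bound only by a constant factor. We write $p$ for $p'$ from now on.

Let $D=\mathrm{diag}(z_1,\dots,z_r)$, where $r\le C\log p$ and $0\le z_j\le(1-t)a$. Here $t=C_2\log p/\sqrt p$, and $C_2$ is a large constant. Let $b,w\in\mathbb R^r$ satisfy $\|b\|^2=\lambda'$ and $\|w\|\le1$. For $V\in\mathbb R^{p\times r}$, put
$$\Theta=D(I-D)^{-1},\qquad\Sigma=(I+V\Theta V^\top)^{-1},\qquad\beta=Vb .$$
Call $V$ *good* if $\|V^\top V-I\|\le t$. Every good $V$ satisfies the restrictions above, because $\|V\Theta V^\top\|\le(1+t)(1-t)(\kappa-1)$.

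We assume that either $n\le p$ or $D=0$. Then $\Psi=pI-nD\succeq(p/\kappa)I$.

**Step 2: a conjugate prior.** Let
$$\pi_0(V)\propto\det(I+\Theta V^\top V)^{-n/2}\exp\{-\mathrm{tr}(V\Psi V^\top)/2\}.$$
We claim that
$$\pi_0(\|V^\top V-I\|\le t/2)\ge1/2,\qquad\mathbb E_{\pi_0}(1+\|V\|)^{18}\le C. \tag{12}$$

If $D=0$, then $\pi_0$ is the law of independent $N(0,1/p)$ entries. In general, put $\chi(S)=\mathrm{tr}(S-I)-\log\det S$. Relative to that Gaussian law, $\pi_0$ has density proportional to
$$\exp\big[\tfrac n2\chi\{I+D^{1/2}(V^\top V-I)D^{1/2}\}\big].$$
By Ostrowski's theorem, the eigenvalues of $D^{1/2}(V^\top V-I)D^{1/2}$ are those of $V^\top V-I$ multiplied by factors in $[0,a]$. By convexity of $s-\log(1+s)$, the displayed function lies between $1$ and $\exp\{ap\chi(V^\top V)/2\}$.

Under the Gaussian law, Bartlett's decomposition writes $p\chi(V^\top V)$ as a sum of independent terms. There are $r(r-1)/2$ squared standard normals, and $r$ terms $p(s_j-1-\log s_j)$ with $ps_j\sim\chi^2_{p-j+1}$. For $j^2\le v$, Stirling's formula gives
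$$\int_0^\infty s^{-(j+1)/2}e^{-v(s-1-\log s)/2}\,ds\asymp v^{-1/2}.$$
Taking $v=p$ and $v=(1-a)p/2$ shows that each term has a bounded exponential moment at $(1+a)/4$. Therefore
$$\mathbb E_{\pi_0}\exp\{(1-a)p\chi(V^\top V)/4\}\le e^{Cr^2}.$$
Since $\chi(S)\ge c\min(\|S-I\|,\|S-I\|^2)$, this proves (12).

Multiply $\pi_0$ by a smooth $[0,1]$-valued function of $V^\top V$ that equals one for $\|V^\top V-I\|\le t/2$ and vanishes off the good set. After normalization this gives a prior $\pi\le2\pi_01_{\rm good}$.

**Step 3: a van Trees inequality.** Let $P^\perp$ project onto $\mathrm{col}(V)^\perp$. For $j\in[p]$, let $\partial_j$ denote differentiation along the vector field $V\mapsto P^\perp e_jw^\top$. These fields annihilate $V^\top V$, and hence $\pi$. Differentiating $P^\perp$ shows that their divergences form the vector $-(p-r)V(V^\top V)^{-1}w$. On the good set its squared norm is at most $2p^2$.

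The vector of single-record scores is
$$s(\xi)=P^\perp x\,\{(w^\top b)(y-\beta^\top x)-w^\top\Theta V^\top x\}.$$
The two factors are independent centred Gaussians. Let $\varsigma^2$ be the variance of the scalar factor; it is bounded on the good set. Define
$$\mathcal J=\max_k\mathbb E_\pi\Big\|\mathbb E\Big\{\sum_{i=1}^ns(\xi_i^{(k)})\,\Big|\,V,\mathcal M_k\Big\}\Big\|^2 .$$

Let $\hat P_{11}$ be the block of $\hat P$ corresponding to $x$, and put $\mathsf v=(I-\hat P_{11})Vb$. Then $\|\mathsf v\|^2\le2\lambda'\|\hat P-P_{\mathcal S}\|_F^2$. With $\hat P$ held fixed,
$$\sum_j\partial_j\mathsf v_j=(w^\top b)\,\mathrm{tr}\{(I-\hat P_{11})P^\perp\},$$
and the trace is at least $p-r-d\ge p/2$.

Integrate by parts in $V$. The expectation of the left side equals minus the expected inner product of $\mathsf v$ with the sum of the divergence vector and the total score. We may replace that score by its conditional expectation given $V$ and the messages. Given $V$, the clients' contributions are independent and centred. Cauchy–Schwarz yields
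$$\mathbb E_\pi\|\hat P-P_{\mathcal S}\|_F^2\ge\frac{c\,(w^\top b)^2/\lambda'}{1+K\mathcal J/p^2}. \tag{13}$$

**Step 4: information in one record.** Fix a client and a record $\xi_i$. Let $\mathcal D'$ consist of its other $n-1$ records and one further independent record from the same law. Given $\mathcal D'$, the message is a private channel $Q(do\mid\xi_i)$ that does not depend on $V$. Fix an input $\xi_0$ and put $Q_0=Q(\cdot\mid\xi_0)$.

Clip the density of the absolutely continuous part of $Q(\cdot\mid\xi)$, relative to $Q_0$, to $[e^{-\epsilon},e^\epsilon]$. Privacy gives
$$Q(do\mid\xi)=\{1+\phi_o(\xi)\}Q_0(do)+Q_1(do\mid\xi),$$
where $|\phi_o|\le2\epsilon$ and $Q_1(\cdot\mid\xi)$ has total variation mass at most $2\delta$.

Now fix a good $V$ as well. Put
$$\gamma(o)=\mathbb E(s\mid V,\mathcal D',o),\qquad\gamma_T=\gamma1(\|\gamma\|\le T),\qquad\mathcal A=\int\|\mathbb E_V(s\phi_o)\|^2Q_0(do).$$
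Let $I_T=\mathbb E\|\gamma_T\|^2=\mathbb E\langle s,\gamma_T\rangle$. Privacy implies $\int\|\gamma_T\|^2dQ_0\le eI_T+\delta T^2$. The decomposition of $Q$ and $\mathbb E_Vs=0$ then give
$$I_T\le\{\mathcal A(eI_T+\delta T^2)\}^{1/2}+2\delta T\varsigma\sqrt p .$$
Also $\mathbb E\|\gamma\|^2-I_T\le\mathbb E\|s\|^6/T^4\le C\varsigma^6p^3/T^4$. Take $T^2=\varsigma^2p\delta^{-1/3}$ and use $\delta\le(\epsilon/p)^3$ to obtain
$$\mathbb E(\|\gamma\|^2\mid V,\mathcal D')\le C(\mathcal A+\varsigma^2\epsilon^2/p). \tag{14}$$
By Jensen's and Minkowski's inequalities, $\mathcal J$ is at most $n^2$ times the largest $\pi$-average of the right side, over clients and records.

Let $\Gamma$ be the covariance of $(x,y)$. Direct differentiation gives $\partial_j\Gamma=v_j\mathsf u^\top+\mathsf uv_j^\top$, where
$$v_j=(P^\perp e_j,0),\qquad\mathsf u=(\mathsf u_x,\ w^\top b+\mathsf u_x^\top Vb),\qquad\mathsf u_x=-V(I+\Theta V^\top V)^{-1}\Theta w .$$
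Let $\mathsf H_o(V)$ be the symmetric gradient of $\Gamma\mapsto\mathbb E_{N(0,\Gamma)}\phi_o$. Then
$$\|\mathbb E_V(s\phi_o)\|\le2\|\mathsf H_o(V)\mathsf u\|. \tag{15}$$

By the heat equation, the $j$th derivative in $\Gamma$ is $2^{-j}$ times the integral of $\phi_o$ against the $2j$th spatial derivative of the Gaussian density. Bessel's inequality for Hermite polynomials bounds its Hilbert–Schmidt norm by $C\epsilon\|\Gamma^{-1}\|^j$ for $j=1,2$. Both $\|\Gamma\|$ and $\|\Gamma^{-1}\|$ are at most $C(1+\|V\|)^2$. Also $\|d\Gamma^{-1}\|_F\le C(1+\|V\|)\|dV\|_F$. Thus
$$\|\mathsf H_o(V)\|_F\le C\epsilon\ \text{ for good }V,\qquad\|\nabla_V\mathsf H_o\|_{\rm HS}\le C\epsilon(1+\|V\|)^9\ \text{ for all }V. \tag{16}$$

**Step 5: the basic bound.** Take $r=1$, $D=0$, $w=1$ and $b=\sqrt{\lambda'}$. Then $\|\mathsf u\|^2=\varsigma^2=\lambda'$, so (14)–(16) give $\mathcal J\le C\lambda'n^2\epsilon^2$. Jensen's inequality also gives $\mathcal J\le\lambda'np$. By (13), the risk is at least $c(1\wedge r_0)$.

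This proves the theorem if $n\ge p$ or $\Xi=1$. Assume from now on that $n<p$ and $\Xi>1$.

**Step 6: hiding the direction.** Put $\rho=\sqrt{p/n}$, $\omega=\omega(\rho)$ and $\tau=\Xi^{-1/2}\vee C_3t$. Take $\nu$ from Lemma 2 and multiply the locations of its atoms by $1-t$. The moment bounds are preserved, and $\int(1-z)^{-1}d\nu$ changes by at most $Ct$. For large $C_3$, that integral is still at least $c\tau^{1-\omega}$.

Write $\nu=\sum_j\nu_j\delta_{z_j}$ and set
$$w_j=\mathrm{sign}(\nu_j)\Big\{\frac{|\nu_j|}{\kappa(1-z_j)}\Big\}^{1/2},\qquad b_j=\sqrt{\lambda'}\,|w_j| .$$
Then $\|w\|\le1$. Add one coordinate with $z_j=w_j=0$, choosing $b_j$ so that $\|b\|^2=\lambda'$. Since $\tau\ge p^{-1/2}$, we have $r\le C\log p$. By construction,
$$w^\top b\ge c\sqrt{\lambda'}\,\tau^{1-\omega},\qquad|w^\top(I-D)b|\le\sqrt{\lambda'}\,\tau. \tag{17}$$
On the good set, $\|\mathsf u\|\le C$ and $\|\mathsf u-\mathsf u^0\|\le Ct$, where
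$$\mathsf u^0=(-VDw,\ w^\top(I-D)b).$$

We now work under $\pi_0$. Write $\mathcal D'=(\mathbf X,\mathbf y)$, which has $n$ rows, and put $S=\mathbf X^\top\mathbf X$. The determinant in $\pi_0$ cancels the one in the likelihood. The posterior log-density is, up to a constant,
$$-\tfrac12\mathrm{tr}(V\Psi V^\top)-\tfrac12\mathrm{tr}(\Theta V^\top SV)-\tfrac12\|\mathbf y-\mathbf XVb\|^2 .$$
The posterior is therefore Gaussian, with covariance at most $(\kappa/p)I$. Its mean solves
$$\bar V\Psi+S\bar V(\Theta+bb^\top)=\mathbf X^\top\mathbf y\,b^\top .$$
If $Sv=sv$, the Sherman–Morrison formula gives $|v^\top\bar VDw|\le|\psi(s)|\,|v^\top\mathbf X^\top\mathbf y|$, where
$$\psi(s)=b^\top(\Psi+s\Theta)^{-1}Dw=\frac{\sqrt{\lambda'}}\kappa\int\frac{z\,d\nu(z)}{p-(p+n-s)z+nz^2}.$$

For $s=p+n-2\sqrt{pn}\cos\alpha$, the reciprocal of the denominator equals $p^{-1}\sum_{j\ge0}\mathsf U_j(\cos\alpha)(z/\rho)^j$. Since $|\mathsf U_j(\cos\alpha)|\le j+1$,
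$$|\psi(s)|\le\frac{\sqrt{\lambda'}}p\sum_{j\ge0}(j+1)\min(\tau\rho,a^j)\le\frac{C\sqrt{\lambda'}\,\tau\log^2p}{\sqrt{np}} \tag{18}$$
throughout $[(\sqrt p-\sqrt n)^2,(\sqrt p+\sqrt n)^2]$. Moreover, $|\psi'(s)|\le C/p^2$ for all $s\ge0$.

For every $V$ we have $P^\perp\preceq\Sigma\preceq I$. Hence $\mathbf X\mathbf X^\top$ lies between two standard Wishart matrices with $p-r$ and $p$ degrees of freedom. An $n\times p$ standard Gaussian matrix has all $n$ singular values within $\sqrt n+v$ of $\sqrt p$, except with probability $2e^{-v^2/2}$ (Davidson and Szarek, 2001). Thus, except with probability $C/p^2$, all eigenvalues of $\mathbf X\mathbf X^\top$ lie within $C\sqrt{p\log p}$ of the interval in (18).

On this event, $\|\mathbf X^\top\mathbf y\|^2\le Cp\|\mathbf y\|^2$. By (12), $\mathbb E\|\mathbf y\|^2\le Cn$. The exceptional event contributes at most $C/p$ to $\mathbb E\|\bar VDw\|^2$, by Jensen's inequality, Cauchy–Schwarz and (12). Together with (17), this gives
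$$\mathbb E_{\pi_0}\|\mathbb E(\mathsf u^0\mid\mathcal D')\|^2\le C(\lambda'\tau^2\log^4p+p^{-1}\log p). \tag{19}$$

**Step 7: conclusion.** Fix $\mathcal D'$ and $o$. Let $\bar{\mathsf H}$ be the posterior mean of $\mathsf H_o(V)$, projected onto the Frobenius ball of radius $C\epsilon$ in (16). For good $V$, this projection cannot increase the distance to $\mathsf H_o(V)$. The Gaussian Poincaré inequality gives
$$\mathbb E\{\|\mathsf H_o-\bar{\mathsf H}\|_F^21_{\rm good}\mid\mathcal D'\}\le\frac{C\epsilon^2}p\,\mathbb E\{(1+\|V\|)^{18}\mid\mathcal D'\}.$$
The posterior covariance of $\mathsf u^0$ is at most $(\kappa/p)I$, so
$$\mathbb E(\|\bar{\mathsf H}\mathsf u^0\|^2\mid\mathcal D')\le C\epsilon^2\{\|\mathbb E(\mathsf u^0\mid\mathcal D')\|^2+1/p\}.$$
Decompose
$$\mathsf H_o\mathsf u=(\mathsf H_o-\bar{\mathsf H})\mathsf u+\bar{\mathsf H}(\mathsf u-\mathsf u^0)+\bar{\mathsf H}\mathsf u^0 .$$
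Integrate over $Q_0(do)$, which does not depend on $V$, and then over $\mathcal D'$. Equations (12), (14), (15) and (19), together with $\pi\le2\pi_01_{\rm good}$, yield
$$\mathcal J\le Cn^2\epsilon^2(\lambda\tau^2\log^4p+p^{-1}\log^2p).$$

By (13) and (17), the risk is at least
$$\frac{c\,\tau^{2-2\omega}}{1+B(\lambda\tau^2\log^4p+p^{-1}\log^2p)} .$$
Here $\Xi=\lambda(B\wedge p)$, so $1+B/p\le2\lambda B/\Xi$. Also $\Xi^{-1/2}\le\tau\le C\Xi^{-1/2}\log p$. The last display is therefore at least $c\,\Xi^\omega/(\lambda B\log^6p)$. Finally, $n<p$ and $\epsilon\le1$ imply $r_0\le2/(\lambda B)$. ∎

### S5. Proof of Proposition 1

Fix a slice and let $v^*=\Sigma^{-1}m_h$, so that $\|v^*\|\le\sqrt\kappa$. Start at $v_0=0$ and take $t_0=\lceil2\kappa\ell\rceil$ steps, each on fresh records.

In each step, a participating client averages the vectors $x\{1(y=h)-x^\top v_t\}$, clipped to norm $C\ell\sqrt p$. It releases the average by the Gaussian mechanism with budget $(\epsilon/(2H),\delta/H)$. The mean of the releases is added to $v_t$. Each record is used once per slice, so the transcript is private.

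Whenever $\|v_t\|\le2\sqrt\kappa$, a given record is clipped with probability at most $Ce^{-A\ell}$. The unclipped update is
$$v_{t+1}-v^*=Z(v_t-v^*)+\zeta_t,$$
where $\zeta_t$ is conditionally centred and $\|Z\|\le a$.

(i) If $K\vee n<t_0$, then $r_0\ge t_0^{-2}$ and the claim is trivial. Otherwise, split either the clients or each client's records into $t_0$ batches. The server projects every iterate onto the ball of radius $\sqrt\kappa$. Then $\mathbb E\|\zeta_t\|^2\le\ell^C\lambda r_0$. Contraction gives $\mathbb E\|v_{t_0}-v^*\|^2\le\ell^C\lambda r_0$ on the event of no clipping.

(ii) Each client runs the iteration alone, without projection, and uploads $v_{t_0}$. Given $\|v_t\|\le2\sqrt\kappa$, Bernstein's inequality gives
$$\|\zeta_t\|\le\ell^C\{\sqrt{p/n}+p/(n\epsilon)\}\le1/\kappa,$$
except with probability $Ce^{-A\ell}$. By induction, $\|v_t-v^*\|\le\sqrt\kappa$ for all clients and steps, and no clipping occurs, except with probability $Ce^{-\ell}$. On this event,
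$$v_{t_0}-v^*=-Z^{t_0}v^*+\sum_{t<t_0}Z^{t_0-1-t}\zeta_t1(\|v_t\|\le2\sqrt\kappa).$$
The sums are centred and independent across clients, with second moment at most $\ell^CK\lambda r_0$. Averaging over the clients gives mean squared error $\ell^C\lambda r_0$.

In both cases, (11) with $E_2=0$ completes the proof. ∎
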